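# Counting the decision functions of multi-dimensional Bayesian network classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-dimensional Bayesian network classifier predicts $h$ binary classes at once by maximizing over $2^h$ label vectors. We find the logarithm of the number of decision functions of such classifiers, with its exact leading term, in three settings. When all classes share the predictors, every parameter contributes $\log_2 M$ bits, where $M$ is the number of instances. In sparse networks, the contribution of a parameter is given by a graph formula that depends on the parity of the number of classes it involves. With one binary predictor for each of $n$ classes, we obtain a formula for every tree, for the square grid and for all connected graphs of growing average degree. In particular, binary hidden Markov models of length $n$ with position-dependent parameters have $2^{(5/2+o(1))n^2}$ Viterbi decoders, while greedy chains on the same graph induce at most $16^n$ functions.

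## 1. Introduction

Let $X_1,\dots,X_n$ be categorical predictors with values in $\Omega_i=\{0,\dots,m_i-1\}$, $m_i\ge2$, and let $C_1,\dots,C_h$ be binary classes. A multi-label classifier induces a decision function

$$\mathbf f:\ \boldsymbol\Omega=\Omega_1\times\dots\times\Omega_n\to\{-1,+1\}^h .$$

We put $M=|\boldsymbol\Omega|$ and measure the *expressive power* of a family of classifiers by the number of functions it induces.

Binary relevance predicts each class separately, and a chain classifier [13] predicts them one after another. Varando, Bielza and Larrañaga [16], building on [15], gave upper bounds on the expressive power of both methods with Bayesian network base models. They left open the case of *multi-dimensional Bayesian network classifiers* (MBCs) [3,8], where the prediction is a global maximum over all label vectors and does not split into binary decisions.

In this paper we give asymptotically exact counts for these models. Write $D$ for the number of coefficients in the score being maximized, and take logarithms in base 2.

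- If all classes share the predictors, the logarithm of the count is $(1+o(1))D\log M$. For interactions of bounded order this holds whenever $\log D=o(n)$, so there may be far more classes than predictors (Theorem 8).
- In a sparse network with many predictors per class, a coefficient involving an odd number of classes draws on all the predictors of its connected component. A coefficient involving an even number loses the predictors cut off by deleting one of those classes (Theorem 10).
- With one binary predictor per class, the logarithm has order $n|E|$ for every connected class graph with edge set $E$. For trees its leading constant ranges from 1 to 3, and we compute it (Theorem 12).

For a single class, sharp counts go back to Zuev [18] for linear threshold functions and to Baldi and Vershynin [2] for fixed degree. Anthony [1] recently treated all degrees. For several outputs, Pachter and Sturmfels [11] studied our decision functions under the name *inference functions*. Elizalde and Woods [7] found their worst-case polynomial growth when the number of parameters is fixed. Cueto, Morton and Sturmfels [5] counted them for restricted Boltzmann machines, whose outputs do not interact. We know of no earlier published sharp count for jointly maximized, interacting outputs with a growing number of parameters.

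Section 2 represents MBCs by polynomial scores. Section 3 proves upper bounds, and Section 4 develops the method for lower bounds. Section 5 contains the main theorems. Section 6 compares MBCs with chain classifiers, and Section 7 concludes.

## 2. Polynomial scores for multi-dimensional classifiers

We write $\mathbb E_Q$ for the average over a finite set $Q$. For sets $B,S$ of classes, $c_B=\prod_{k\in B}c_k$, and $\mathbf c^S$ is $\mathbf c$ with the signs in $S$ reversed. For $1\le v<m_i$ let

$$\varphi_{i,v}(\mathbf x)=\mathbf 1[x_i=v]-\mathbf 1[x_i=0],\qquad \psi_{i,v}(\mathbf x)=m_i\mathbf 1[x_i=v]-1 .$$

An index $\alpha$ selects a possibly empty set $A$ of predictors and a nonzero value for each. Let $\varphi_\alpha$ and $\psi_\alpha$ be the corresponding products. The $\varphi_\alpha$ form a basis of the functions on $\boldsymbol\Omega$, and

$$\mathbb E_{\boldsymbol\Omega}[\psi_\alpha\varphi_{\alpha'}]=\mathbf 1[\alpha=\alpha'],\qquad |\psi_\alpha|\le\prod_{i\in A}(m_i-1).\tag{1}$$

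**Definition 1.** An *interaction family* $\mathcal K$ is a family of sets of variables, each containing a class. Its *monomials* are the functions $\varphi_\alpha(\mathbf x)c_B$ with $A\cup B\in\mathcal K$. Their number is $D$ and their span is $\mathcal P_{\mathcal K}$. A score $p$ *induces* $\mathbf f$ if $\mathbf f(\mathbf x)$ is the unique maximizer of $p(\mathbf x,\cdot)$ for every $\mathbf x$. We denote by $N(\mathcal K)$ the number of functions induced by $\mathcal P_{\mathcal K}$.

An MBC is a Bayesian network over the classes and predictors whose graph $\mathcal G$ has no arc from a predictor to a class. We take its probabilities to be positive. Its score is $\ln P(\mathbf x,\mathbf c)$, and $N(\mathcal G)$ counts the functions induced by these scores.

A V-structure is a node together with two non-adjacent parents. We call $\mathcal G$ *admissible* if in every V-structure both parents are classes. For the one-class models of [15,16], this is their assumption that the predictor sub-graph has no V-structures.

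**Lemma 1.** *Let $\mathcal K^+$ consist of the sets that contain a class and lie in $\{V\}\cup\mathbf{pa}(V)$ for some node $V$. Let $\mathcal K^-$ consist of those for which $V$ can be chosen inside the set. Then*

$$N(\mathcal K^-)\le N(\mathcal G)\le N(\mathcal K^+).$$

*If $\mathcal G$ is admissible, the members of $\mathcal K^+\setminus\mathcal K^-$ contain only classes. If $\mathcal G$ has no V-structures, then $\mathcal K^+=\mathcal K^-$.*

**Proof.** Up to a function of $\mathbf x$ alone, $\ln P$ lies in $\mathcal P_{\mathcal K^+}$. Conversely, any $p\in\mathcal P_{\mathcal K^-}$ is a sum $\sum_Vp_V$, where $p_V$ depends on $V$ and its parents and has mean zero in $V$. Take $P(V\mid\mathbf{pa}(V))$ proportional to $1+\varepsilon p_V$. Then $\ln P=\text{const}+\varepsilon p+O(\varepsilon^2)$, which for small $\varepsilon$ preserves the unique maximizers of $p$.

Now order the nodes topologically with the classes first. Let $U\subseteq\mathbf{pa}(V)$ have last element $Y$. Suppose that there are no V-structures, or that $\mathcal G$ is admissible and $Y$ is a predictor. Then the other elements of $U$ are adjacent to $Y$, so they are parents of $Y$. □

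**Example 1.** Consider the naive chain classifiers of [16], built on Bayesian network-augmented naive Bayes (BAN) models without V-structures. Step $k$ takes the sign of $q_k=p_k(\mathbf x)+\sum_{j<k}a_{jk}c_j$, where $p_k$ ranges over a space of dimension $d_k$. The *jointly decoded chain* maximizes $\sum_kc_kq_k$ instead. It is a pairwise model of the kind used in [9], and it corresponds to an interaction family with $D=\sum_kd_k+\binom h2$.

## 3. Upper bounds on expressive power

The first bound adapts Chow's argument for threshold functions [4]. It can also be read from the Newton polytope description of inference functions in [7,11].

**Lemma 2.** *The functions induced by $\mathcal P_{\mathcal K}$ have at most $(2|Q|+1)^D$ distinct restrictions to any $Q\subseteq\boldsymbol\Omega$. In particular, $N(\mathcal K)\le(2M+1)^D$.*

**Proof.** Let $\Phi(\mathbf x,\mathbf c)\in\{0,\pm1\}^D$ list the monomials, and put $\chi(\mathbf f)=\sum_{\mathbf x\in Q}\Phi(\mathbf x,\mathbf f(\mathbf x))$. If $\langle\theta,\Phi\rangle$ induces $\mathbf f$, and $\mathbf f'$ differs from $\mathbf f$ on $Q$, then $\langle\theta,\chi(\mathbf f)\rangle>\langle\theta,\chi(\mathbf f')\rangle$. So distinct restrictions give distinct integer vectors in $[-|Q|,|Q|]^D$. □

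**Remark 1.** By the usual symmetrization argument, Lemma 2 gives uniform convergence at rate $O(\sqrt{D\log\ell/\ell})$ from $\ell$ examples, for every loss with values in $[0,1]$. Bounds through the Natarajan dimension, such as those of [6], also allow real predictors, but have $h+\log\ell$ in place of $\log\ell$.

The second bound takes the graph into account.

**Definition 2.** Two variables are *linked* if some member of $\mathcal K$ contains both. Let $\Gamma$ be the graph of linked classes. For a set $S$ of classes, let $M(S)$ be the number of configurations of the predictors linked to some class in $S$. Put

$$\rho(B)=\max\{\log M(S):\ S\text{ connected in }\Gamma,\ |S\cap B|\text{ odd}\},\qquad \Lambda=\sum_{\varphi_\alpha c_B}\rho(B),$$

where the sum runs over all monomials.

**Lemma 3.** *Consider finitely many hyperplanes through the origin of $\mathbb R^d$, and suppose that coordinate $a$ occurs in at most $L_a$ of their equations. Then there are at most $\prod_a(1+L_a)$ regions.*

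**Proof.** By the theorems of Zaslavsky and Whitney [14,17], the number of regions equals the number of sets of hyperplanes containing no broken circuit. These sets are linearly independent. An independent set has a nonzero maximal minor, so its members can be assigned distinct coordinates occurring in them. The product bounds the number of such assignments. □

**Lemma 4.** $\log N(\mathcal K)\le\Lambda+(2h+1)D$.

**Proof.** The difference $p(\mathbf x,\mathbf c)-p(\mathbf x,\mathbf c^S)$ is additive over the connected components of $S$. Hence its signs for connected $S$ determine the induced function. Regard these differences as linear forms in the coefficients of $p$. The coefficient of $\varphi_\alpha c_B$ occurs only if $|S\cap B|$ is odd, so it occurs in at most $4^h2^{\rho(B)}$ forms. Each decision function is induced on an open set, which meets a region of this arrangement. Apply Lemma 3. □

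## 4. Reading coefficients from a decision function

For the lower bounds we reserve a few predictors and use them to measure score differences to the nearest integer. These coarse measurements turn out to determine random coefficients with exponential precision.

The following lemma is related to consistent reconstruction from dithered quantization [12], where errors also decrease as the inverse of the number of measurements. Here only pairwise independence is needed.

**Lemma 5.** *Let $\varphi_1,\dots,\varphi_d:Q\to[-1,1]$ have dual functions $\psi_1,\dots,\psi_d:Q\to[-H,H]$, meaning that $\mathbb E_Q[\psi_a\varphi_b]=\mathbf 1[a=b]$. Let $g$ be a random real function on $Q$ whose values modulo 1 are uniform and pairwise independent, and let $\tau\ge1$. With probability at least $1-1/(2\tau)$, every $u=\sum_au_a\varphi_a$ with $\lfloor g+u\rfloor=\lfloor g\rfloor$ satisfies*

$$\max_a|u_a|\le960\,\tau d^4H^3/|Q|.$$

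**Proof.** Note that $H\ge1$. Put $\delta=192\tau d^4H^2/|Q|$ and $\|u\|=\max_a|u_a|$. We must show $\|u\|\le5H\delta$. Since $|u|<1$ pointwise, $\|u\|\le H$, so we may assume $\delta<1$.

Let $Z_+$ and $Z_-$ be the sets where the fractional part of $g$ lies in $[0,\delta)$ and $[1-\delta,1)$, respectively. Then $u\ge-\delta$ on $Z_+$ and $u\le\delta$ on $Z_-$. For $|F|\le H$, each of

$$E_\pm F=\frac1{\delta|Q|}\sum_{x\in Z_\pm}F(x)$$

has mean $\mathbb E_QF$ and variance at most $H^2/(\delta|Q|)$.

Write $\psi_a=\psi_a^+-\psi_a^-$ for the positive and negative parts, and take $F=1$, $\psi_a^+\varphi_b$ and $\psi_a^-\varphi_b$. This gives at most $6d^2$ random variables. By Chebyshev's inequality, all are within $1/(4d)$ of their means, except with probability $96d^4H^2/(\delta|Q|)=1/(2\tau)$. On this event,

$$u_a=\mathbb E_Q[\psi_a^+u]-\mathbb E_Q[\psi_a^-u]\ge E_+[\psi_a^+u]-E_-[\psi_a^-u]-\tfrac12\|u\|\ge-\tfrac52H\delta-\tfrac12\|u\|.$$

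Exchanging $E_+$ and $E_-$ gives the corresponding upper bound. Hence $\|u\|\le5H\delta$. □

We combine this with a volume argument. Suppose that each $\theta\in[0,1]^d$, outside a null set, gives one of finitely many functions. Suppose also that, for a set of $\theta$ of measure at least $1/2$, every $\theta'$ giving the same function has $|\theta'_a-\theta_a|\le\varepsilon_a$ for all $a$. Then the number of functions occurring with positive probability is at least

$$\tfrac12\prod_a(2\varepsilon_a)^{-1}.\tag{2}$$

If $\theta$ is uniform and $v,v'$ are linearly independent integer vectors, then $\langle\theta,v\rangle$ and $\langle\theta,v'\rangle$ are uniform and independent modulo 1. Indeed, all their nontrivial joint Fourier coefficients vanish. Taking $\tau=1$ gives the following.

**Corollary 6.** *Let $\varphi_1=1,\varphi_2,\dots,\varphi_d$ take values in $\{0,\pm1\}$, separate the points of $Q$, and have duals bounded by $H$. For $\theta$ uniform in $[0,1]^d$, at least $\frac12\big(|Q|/(1920d^4H^3)\big)^d$ functions $\lfloor\sum_a\theta_a\varphi_a\rfloor$ occur with positive probability.*

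We now describe the measurements. Let $R$ be a set of *reserved* predictors, with configurations $\mathbf z$. Let $M_R(S)$ be the number of configurations of the unreserved predictors linked to $S$.

**Definition 3.** A score $p_0(\mathbf z,\mathbf c)\in\mathcal P_{\mathcal K}$ *probes* the pair $(\mathbf c,\mathbf c^S)$ if, for every integer $t$ with $|t|\le2D$, some $\mathbf z$ satisfies

$$p_0(\mathbf z,\mathbf c)-p_0(\mathbf z,\mathbf c^S)=t,\qquad p_0(\mathbf z,\mathbf c')<p_0(\mathbf z,\mathbf c)-2D\quad\text{for all }\mathbf c'\notin\{\mathbf c,\mathbf c^S\}.$$

**Lemma 7.** *Suppose that $\mathcal K$ contains every $\{C_k\}$ and every linked pair $\{X_i,C_k\}$, and that $p_0$ probes $\tau$ pairs. Let $\mathcal A$ be a set of monomials avoiding $R$ that includes all such monomials of the forms $c_k$ and $\varphi_{i,v}c_k$. Write $p_\theta$ for the combination with coefficients $\theta$.*

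*For a set of $\theta\in[0,1]^{\mathcal A}$ of measure at least $1/2$, the following holds. If $\theta'\in[0,1]^{\mathcal A}$, the scores $p_0+p_\theta$ and $p_0+p_{\theta'}$ induce the same function, and $p_{\theta'}-p_\theta=\sum_\alpha\varphi_\alpha(\mathbf x)u_\alpha(\mathbf c)$, then*

$$|u_\alpha(\mathbf c)-u_\alpha(\mathbf c^S)|\le960\,\tau D^7/M_R(S)$$

*for every $\alpha$ and each of the $\tau$ pairs.*

**Proof.** The terms $c_k$ make all maximizers unique for almost every $\theta$. Fix a probed pair and put $g(\mathbf x)=p_\theta(\mathbf x,\mathbf c)-p_\theta(\mathbf x,\mathbf c^S)$. This is a function on the set $Q$ of configurations of the unreserved predictors linked to $S$.

Since $|p_\theta|\le D$, the prediction at the configuration $\mathbf z$ of Definition 3 is $\mathbf c$ or $\mathbf c^S$, according to the sign of $g(\mathbf x)+t$. So the decision function determines $\lfloor g\rfloor$.

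Write $g(\mathbf x)=\langle\theta,v(\mathbf x)\rangle$ with $v(\mathbf x)$ an integer vector. For $k\in S$, the coordinate of $v(\mathbf x)$ at $c_k$ is a nonzero constant. The coordinates at the monomials $\varphi_{i,v}c_k$, $k\in S$, separate the points of $Q$. Thus the vectors $v(\mathbf x)$ are pairwise linearly independent. Apply Lemma 5 with the duals (1), for which $d,H\le D$, and take a union bound over the pairs. □

## 5. Expressive power of multi-dimensional classifiers

### 5.1. Shared predictors

We first let every class see every predictor, as in [16].

**Theorem 8.** *Suppose that $\mathcal K$ contains $\{C_k\}$ and $\{X_i,C_k\}$ for all $i,k$, and that its members have at most $\kappa$ elements. Then, with an absolute implied constant,*

$$\log N(\mathcal K)=\Big(1+O\Big(\frac{\kappa^3\log D}{n}\Big)\Big)D\log M .$$

**Proof.** The upper bound follows from Lemma 2 and $\log M\ge n$.

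For the lower bound, let $\mathcal F$ be the family of sets of classes contained in a member of $\mathcal K$, so that $|\mathcal F|\le2^\kappa D$. Let $\mathbf 1^F$ be the label vector equal to $-1$ exactly on $F$. We probe all pairs $(\mathbf 1^F,\mathbf 1^{F\cup\{k\}})$ with $k\notin F$ and $F\cup\{k\}\in\mathcal F$.

On the class indices $j=1,\dots,h$, the polynomial

$$\pi(j)=(j-k)^2\Big(2\prod_{l\in F}(j-l)^2-1\Big)$$

vanishes at $k$, is at most $-1$ on $F$, and is at least $1$ elsewhere. It has degree at most $2\kappa$ and integer coefficients bounded by $3(h+1)^{2\kappa}$.

Encode these coefficients and the integer $t$ in binary, as affine functions of the indicators $\mathbf 1[z_i=1]$. This takes $r=O(\kappa^2\log D)$ reserved predictors. We may assume $r<n$, since otherwise the claimed lower bound is vacuous. The score

$$p_0(\mathbf z,\mathbf c)=\sum_{j=1}^h\big(W\pi_{\mathbf z}(j)+t_{\mathbf z}/2\big)c_j$$

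lies in $\mathcal P_{\mathcal K}$, and for large $W$ it probes all the required pairs.

A random $r$-set $R$ meets a given monomial with probability at most $r\kappa/n$. On average it carries a fraction $r/n$ of $\log M=\sum_i\log m_i$. Choose $R$ so that the fractions lost from $D$ and from $\log M$ are both at most $r(\kappa+1)/n$. Let $\mathcal A$ contain all monomials avoiding $R$, and let $M'$ count the configurations outside $R$.

In Lemma 7, all probed differences of $u_\alpha$ are at most $\varepsilon=(2^\kappa D)^{O(1)}/M'$ in absolute value. Expand $u_\alpha$ in the variables $(1-c_j)/2$. Only products indexed by $\mathcal F$ occur. The coefficient indexed by a nonempty $F$ is an alternating sum of the values $u_\alpha(\mathbf 1^{F'})$, $F'\subseteq F$, so its absolute value is at most $2^\kappa\varepsilon$. Converting back gives $\|\theta'-\theta\|_\infty\le4^\kappa D\varepsilon$. By (2),

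$$\log N(\mathcal K)\ge|\mathcal A|\big(\log M'-O(\kappa+\log D)\big)-1,$$

which proves the theorem. □

**Corollary 9.** *Consider an MBC in which every class is a parent of every predictor and the predictor sub-graph has no V-structures. Let $d=1+\sum_i(m_i-1)\prod_sm_s$, with the product taken over the predictor parents of $X_i$. If $h+\log d=o(n^{1/4})$, then for every class sub-graph*

$$\log N(\mathcal G)=(1+o(1))(2^h-1)\,d\log M .$$

**Proof.** The family $\mathcal K^+$ has $(2^h-1)d$ monomials. By Lemma 1, $\mathcal K^-$ lacks at most $2^h-1$ of them. Apply Theorem 8 to both families, using $d>n$ and $\kappa\le h+\log d$. □

### 5.2. Sparse networks

When classes see different predictors, $D\log M$ can be too large. Call a predictor *private* to $C_k$ if $C_k$ is its only class parent. Below, $\Gamma$, $\rho$ and $\Lambda$ refer to $\mathcal K^+$, and $D_0$ is the number of members of $\mathcal K^+$ that contain only classes.

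Let $B$ be a clique of $\Gamma$, and let $S_0$ be the component of $\Gamma$ containing it. If $|B|\ge2$ and $j\in B$, let $S_j$ be the component of $\Gamma-j$ containing $B\setminus\{j\}$. Then

$$\rho(B)=\begin{cases}\log M(S_0)&\text{if }|B|\text{ is odd},\\ \max_{j\in B}\log M(S_j)&\text{if }|B|\text{ is even}.\end{cases}\tag{3}$$

Indeed, when $|B|$ is even, a connected set meeting $B$ in an odd number of classes misses some $j\in B$, and so lies in $S_j$.

**Theorem 10.** *Fix $K$. Let $\mathcal G$ be admissible, with no V-structures in its class sub-graph. Suppose that each predictor has at most $K$ values and at most $K$ neighbours. Suppose also that each class has at most $K$ parents, and has more private predictors than neighbours in $\Gamma$. Then*

$$\log N(\mathcal G)=\Lambda+O_K(D_0\,n\log n).$$

For fixed $h$ the error is $O(n\log n)$. If $\mathcal G$ has no V-structures, then $D_0=O(h)$, so the error is $o(n^2)$ whenever $h=o(n/\log n)$.

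**Proof.** We have $D=O(n)$ and $h\le D_0$, so Lemmas 1 and 4 give the upper bound. For the lower bound we work in $\mathcal K^-$. The count is multiplicative over the components of $\Gamma$, so we assume that $\Gamma$ is connected.

*Reserved predictors.* Give the edges of $\Gamma$ weights $J_{jk}$ that are distinct powers of two. We build a score from three kinds of terms.

1. Include $\sum_{jk}J_{jk}c_jc_k$. Every edge of $\Gamma$ is an arc or has a common child $X_i$. In the second case, reserve that child, hold it at $x_i=1$, and use the monomial $\varphi_{i,1}c_jc_k$.
2. For each ordered pair $(j,k)$ of neighbours, reserve a private predictor of $C_k$ that turns the term $-J_{jk}c_k$ on or off.
3. Call the set of class parents of a predictor its *type*. Two predictors of type $B$ form a *switch* for any function $F$ of the classes in $B$. The term $\frac12(\varphi_{i,1}+\varphi_{i',1})F$ can be set to $F$ or to $0$, and the constant part of $F$ is irrelevant. For each nonempty type, reserve $O(\log n)$ further predictors to form the switches used below. If there are too few, reserve all predictors of that type and use no probes for it.

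In total $|R|=O(D_0\log n)$.

*Probes.* Fix a type $B$ that has its switches, and a pattern $\mathbf a\in\{\pm1\}^B$. Take $S=S_0$, or $S=S_j$ for some $j\in B$ with $a_j=+1$. Use one switch to give a large common bonus to the label vectors whose restriction to $B$ is $\mathbf a$ or $\mathbf a^S$.

If $S=S_j$, also turn on $-J_{jk}c_k$ for each neighbour $k\in S$ of $j$. Both favoured patterns have $c_j=+1$, so this cancels every interaction between $S$ and its complement.

Among the vectors extending $\mathbf a$ there is now a unique maximizer $\mathbf c$. To see this, note that the value of the score determines $c_kc_l$ on every remaining edge. Moreover, $S$ is connected and meets $B$, and the same holds for its complement when that is nonempty. By symmetry, $\mathbf c^S$ is the unique maximizer extending $\mathbf a^S$, and it has the same value.

Multiply the score constructed so far by a large constant. For each $k\in B$, add switches for the functions $\pm2^lc_k/2$, $0\le l\le\log(2D)$. Using those with one fixed $k\in B\cap S$ produces every required difference $t$. The resulting $p_0$ therefore probes $(\mathbf c,\mathbf c^S)$ for all the choices of $B$, $\mathbf a$ and $S$ above.

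*Counting.* Let $\mathcal A$ consist of the $c_k$ and all monomials that involve a predictor and avoid $R$. Each predictor occurs in $O(1)$ monomials, so only $O(D_0\log n)$ monomials of $\mathcal K^+$ are omitted.

Take a nonconstant $\varphi_\alpha$ occurring in $\mathcal A$, and let $B$ be the type of its topologically last predictor. Then $u_\alpha$ depends only on the classes in $B$, and $B$ has its switches. Lemma 7 bounds its probed differences by $\varepsilon_S=n^{O(1)}K^{|R|}/M(S)$.

The probes with $S_0$ give $|u_\alpha(\mathbf a)-u_\alpha(-\mathbf a)|\le\varepsilon_{S_0}$ for all $\mathbf a$. So the coefficient of $c_{B'}$ in $u_\alpha$ is bounded by $\varepsilon_{S_0}$ whenever $|B'|$ is odd.

Combining the probes with $S_0$ and $S_j$ gives $|u_\alpha(\mathbf a)-u_\alpha(\mathbf a^{\{j\}})|\le2\varepsilon_{S_j}$ for all $\mathbf a$. So that coefficient is bounded by $2\varepsilon_{S_j}$ whenever $j\in B'$.

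By (3), the coefficient of $\varphi_\alpha c_{B'}$ is determined to within $2^{-\rho(B')+O(D_0\log n)}$. Apply (2), with width 1 for the coefficients of the $c_k$. Since every $\rho(B')$ is $O(n)$, we obtain $\log N(\mathcal G)\ge\Lambda-O(D_0n\log n)$. □

**Example 2.** Take two classes and $n$ binary predictors with no arcs among them. Let one third of the predictors be private to each class, and let one third be shared. The $4n/3$ monomials $\varphi_{i,1}c_k$ have $\rho=n$. The $n/3$ monomials $\varphi_{i,1}c_1c_2$ have $\rho=2n/3$. Hence $\log N(\mathcal G)=\frac{14}9n^2+O(n\log n)$, whereas $D\log M\sim\frac{15}9n^2$.

### 5.3. One predictor per class

Let $G$ be a connected graph on $n$ vertices with edge set $E$. Each vertex carries a class and a binary predictor, now coded as $x_k=\pm1$. Let $N(G)$ count the functions induced by the scores

$$\sum_k(b_k+w_kx_k)c_k+\sum_{jk\in E}J_{jk}c_jc_k .$$

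When $G$ is a tree, Lemma 1 shows that these are exactly the decision functions of the corresponding MBC. A path gives Viterbi decoding of a hidden Markov model with position-dependent parameters. A grid gives an inhomogeneous version of the image model of [10].

There are now too few predictors to reserve one for each class. We use instead a score for which the instance itself selects the pair being compared.

Fix a spanning tree with root $o$. Let $T_k$ consist of $k$ and its descendants, and put $n_k=|T_k|$ and $y_k=(1+x_k)/2$. Let $O$ be a subtree containing $o$, and let $R\subseteq O$ have $r=\lceil8\log n\rceil$ vertices. For $k\notin O$, let $P_k^\pm$ be the indicator that $\mathbf x$ is identically $\pm1$ on $T_k$. In the *one-sided version*, all $P_k^-$ are replaced by zero.

**Lemma 11.** *For large $n$, in either version, $N(G)$ is at least the number of distinct functions $\lfloor g\rfloor$, where $g$ takes no integer value and is a combination, with coefficients in $[0,1]$, of*

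$$1,\qquad y_k\ \ (k\notin R),\qquad P_k^\pm\ \ (k\notin O),\qquad P_j^+P_k^+-P_j^-P_k^-\ \ (jk\in E,\ j,k\notin O).$$

**Proof.** Couplings inside $O$, chosen larger than all other terms, force its classes to equal $c_o$. Put $J_k=(4n-1)n_k$ and

$$p_0=\sum_{k\notin O}\big[(4nx_k+\beta)c_k+J_kc_kc_{\mathrm{pa}(k)}\big],$$

where $\beta=2$ in the one-sided version and $\beta=0$ otherwise.

Maximize from the leaves upwards. The coefficient of $c_k$ becomes $f_k=4nx_k+\beta+\sum_l\mu_l$, where $l$ runs over the children of $k$ and $\mu_l$ is $f_l$ truncated to $[-J_l,J_l]$. The optimal $c_k$ is the sign of $f_k+J_kc_{\mathrm{pa}(k)}$. By induction, $f_k$ and $\mu_k$ are within $2n_k$ of $4n\sum_{l\in T_k}x_l$, and the following cases hold.

- If $\mathbf x\equiv+1$ on $T_k$, then $f_k=J_k+1+\beta$.
- If $\mathbf x\equiv-1$ on $T_k$, then $f_k=-J_k-1$ for $\beta=0$, and $f_k=-J_k+n_k$ for $\beta=2$.
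- Otherwise, $|f_k|\le4n(n_k-2)+2n_k<J_k$.

Set $P_k^\pm=0$ on $O$, and put $\sigma_k=P_k^+-P_k^-$. Given $c_o=\pm1$, the unique maximizer of $p_0$ is therefore

$$c_k^\pm(\mathbf x)=\sigma_k\pm(1-P_k^+-P_k^-).$$

For a score $p$, let $\Delta p=p(\mathbf x,\mathbf c^+)-p(\mathbf x,\mathbf c^-)$. Direct substitution gives

$$\tfrac12\Delta c_k=1-P_k^+-P_k^-,\qquad \tfrac12\Delta(x_kc_k)=x_k-\sigma_k,$$
$$\tfrac12\Delta(c_jc_k)=\sigma_j+\sigma_k-2(P_j^+P_k^+-P_j^-P_k^-).$$

For $j=\mathrm{pa}(k)$ the last expression is $\sigma_k-\sigma_j$, so summing along a path to $O$ yields $\sigma_k$. It follows that each listed function is $\Delta p$ for a score with bounded coefficients. Thus $g=\Delta p$ for some $p$ with $|p|=O(n^4)$.

Since $p_0$ is integer-valued, a fixed integer $W=O(n^4)$ ensures that $Wp_0+p$ has the same two conditional maximizers. Use the predictors in $R$ to add $tc_o/2$, where $t$ is any integer in $[-2^{r-1},2^{r-1})$, encoded in binary. The predicted $c_o$ is the sign of $W\Delta p_0+g+t$. As $W\Delta p_0$ is a fixed integer-valued function of size $O(n^7)$, the decision function determines $\lfloor g\rfloor$. □

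**Theorem 12.**

*(i) For every connected graph, $\log N(G)=n|E|+O(n^{3/2}|E|^{1/2})$.*

*(ii) If $G$ is a tree, and $n_e$ is the size of the smaller component of $G-e$, then*

$$\log N(G)=n^2+\sum_{e\in E}\min(n_e-1,\,2)\,(n-n_e)+O(n^{3/2}\log n).$$

*(iii) For the $\sqrt n\times\sqrt n$ grid, $\log N(G)=4n^2+O(n^{3/2}\log n)$.*

**Proof.** Since $D=2n+|E|$, Lemma 2 gives the upper bounds in (i) and (iii).

*Lower bound in (i).* Use a breadth-first spanning tree and the one-sided version, and put $L=n^{3/2}|E|^{-1/2}$. Choose $R$ to be $r$ consecutive vertices in a preorder of the tree, with degree sum at most $4r|E|/n$. Let $O$ consist of $R$, the ancestors of its first vertex, and all $k$ with $n_k>L$.

The set $O\setminus R$ is covered by at most $1+n/L$ shortest paths. A vertex has at most three neighbours on a shortest path. Hence $O(n^2/L+r|E|/n)$ edges meet $O$ or belong to the tree.

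For each other edge $jk$, the sets $T_j$ and $T_k$ are disjoint, and their union determines the edge. So the products $P_j^+P_k^+$ are distinct monomials in the variables $y_l$, of degrees between 2 and $2L$. Take them together with $1$ and the $y_k$, $k\notin R$, giving $d$ functions.

If $u$ lies in their span and has Fourier coefficients $\hat u(V)$, its coefficient at $\prod_{l\in U}y_l$ is

$$2^{|U|}\sum_{V\supseteq U}(-1)^{|V\setminus U|}\hat u(V).$$

Only subsets $V$ of the $d$ supports contribute. Thus there are duals bounded by $d\,2^{4L}$. Corollary 6 and Lemma 11 give $\log N(G)\ge d\,(n-O(L+\log n))$, which proves (i).

*Lower bounds in (ii) and (iii).* For the grid, use the spanning tree formed by the top row and all columns. In both cases root the tree at a centroid, so that $n_k\le n/2$ for $k\ne o$. Take $O=R$ and use the two-sided version.

Call $k\notin O$ *large* if $n_k\ge\sqrt n$, and *small* otherwise. There are at most $\sqrt n$ large vertices with no large child. For each of them, fix its predictor at $+1$ and the predictor of one child at $-1$. Call the other vertices outside $R$ *free*, and let $Q$ be the resulting subcube. On $Q$, the functions $P_k^\pm$ vanish for all large $k$.

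We first choose the coefficients of the following functions:

- $1$, and $y_k$ for free $k$;
- $P_k^+$ for small free $k$ with $n_k\ge2$, and $P_k^-$ for those with $n_k\ge3$;
- in the grid, $P_j^+P_k^+-P_j^-P_k^-$ for the $n-O(\sqrt n)$ non-tree edges whose ends are small, free and not leaves.

Each depends on a set $U$ of at most $2\sqrt n$ free coordinates. To construct duals, assign to each function a Fourier character indexed by some $V\subseteq U$. If $|U|\le2$, take $V=U$. For a pair $P_k^\pm$, take two sets containing $k$, of sizes 2 and 3. For an edge $jk$, take a 3-set containing $j$ and $k$.

Supports of size at least 2 are closed under descendants, so a listed support contains $V$ only if it contains $U$. Multiply each function by $2^{|U|}$. The matrix of the selected Fourier coefficients is then block triangular, with $O(\sqrt n)$ levels indexed by $|U|$. Its entries are bounded by 2, and its diagonal blocks are $(1)$, $(2)$ or $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Inverting it gives duals bounded by $n^{O(\sqrt n)}$.

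If $d$ functions were listed, Corollary 6 gives $2^{d(n-O(\sqrt n\log n))}$ choices of $\lfloor g\rfloor$ on $Q$. Each occurs with positive probability. We may therefore represent it by coefficients that, together with 1, are linearly independent over $\mathbb Q$.

Next treat the large vertices $k$ in increasing order of $n_k$, and for each of them the two signs in turn. Let $Q_k^\pm$ be the subcube on which

- $\mathbf x\equiv\pm1$ on $T_k$;
- $x_{\mathrm{pa}(k)}=\mp1$, if $\mathrm{pa}(k)\notin O$;
- the fixed predictors outside $T_k$ keep their values.

It has $2^{n-n_k-O(\sqrt n)}$ points. On it, $P_k^\pm=1$ and all functions still to be treated vanish. By rational independence, the part of $g$ already chosen takes distinct values modulo 1 at these points. As the coefficient of $P_k^\pm$ runs through $(0,1)$, we obtain at least $|Q_k^\pm|$ restrictions of $\lfloor g\rfloor$ to $Q_k^\pm$. Each occurs on an interval, so rational independence can be maintained.

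These choices leave $g$ unchanged on $Q$ and on the earlier subcubes, so their numbers multiply. Lemma 11 gives

$$\log N(G)\ge dn+2\sum_{k\text{ large}}(n-n_k)-O(n^{3/2}\log n).$$

For a tree, $d=n+\sum_{k\text{ small}}\min(n_k-1,2)-O(\sqrt n)$. For the grid, $d=4n-O(\sqrt n)$. Both lower bounds follow.

*Upper bound in (ii).* We may take generic parameters. At the cost of a factor $2^n$, we reverse the signs of some classes so that all couplings are positive. Keep the centroid as root, and let $\Sigma=\{k:n_k\ge\sqrt n\}$.

For each maximal subtree $T_k$ outside $\Sigma$, consider its optimal labels as a function of its predictors and of $c_{\mathrm{pa}(k)}$. By Lemma 2 there are $2^{O(n_k^2)}$ such functions. Fixing all of them costs a factor $2^{O(n^{3/2})}$.

Maximizing over $T_k$ contributes a term $\mu_k(\mathbf x)c_{\mathrm{pa}(k)}$, apart from a function of $\mathbf x$ alone. We claim that, modulo constants, $\mu_k$ lies in a fixed space of dimension at most $\sum_{l\in T_k}\min(n_l,3)$.

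For $n_k=1$ or 2, all functions modulo constants form a space of dimension 1 or 3, as required. For $n_k\ge3$, first eliminate the maximal subtrees of size at most 2, absorbing their constants into the coefficients $b_l$ of their parents. This leaves the stated number of parameters. Once the optimal labels are fixed, $\mu_k$ is linear in them, which proves the claim.

It remains to count the functions induced by

$$\sum_{k\in\Sigma}\big(b_k+F_k(\mathbf x)\big)c_k+\sum_{k\in\Sigma\setminus\{o\}}J_kc_kc_{\mathrm{pa}(k)}.$$

Here $F_k$ depends on $x_k$ and on the eliminated subtrees attached to $k$. The tuple $(F_k)$ ranges over a fixed space of dimension

$$d'\le n+\sum_{l\notin\Sigma}\min(n_l-1,2).$$

Because the couplings are positive, the gain from reversing a set is at most the sum of the gains from reversing its positive and negative parts separately. So it suffices to test connected sets $S\subseteq\Sigma$ on which $\mathbf c$ is constant. The decision function is thus determined by the signs of the forms

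$$\sum_{k\in S}\big(b_k+F_k(\mathbf x)\big)+\sum_{e\in\partial S}\pm J_e,$$

where $\partial S$ is the edge boundary of $S$ in $\Sigma$. This boundary has at most $\sqrt n+1$ edges, so there are $n^{O(\sqrt n)}$ choices of $S$ and of the signs.

Replace the $b_k$ by the coordinates $\bar b_k=\sum_{l\in T_k\cap\Sigma}b_l$. For $k\ne o$, the coordinates $\bar b_k$ and $J_k$ occur only if $\{k,\mathrm{pa}(k)\}\in\partial S$. In that case $S$ lies on one side of this edge, and the form depends on at most $n-n_k$ predictors. Lemma 3 gives

$$\log N(G)\le(d'+1)n+2\sum_{k\in\Sigma\setminus\{o\}}(n-n_k)+O(n^{3/2}\log n).$$

Since $n_l<\sqrt n$ outside $\Sigma$, this is the bound in (ii). □

**Example 3.** Theorem 12 gives the following leading terms.

| Class graph | $\log N(G)$ |
|---|---|
| Star | $n^2$ |
| Complete binary tree | $2n^2$ |
| Path (hidden Markov model) | $5n^2/2$ |
| $\sqrt n$ equal paths joined at one end | $3n^2$ |
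| Square grid | $4n^2$ |
| Complete graph | $n^3/2$ |

The four trees have the same number of parameters. Applying (ii) to a spanning tree, together with (i), also shows that $\log N(G)=\Theta(n|E|)$ for every connected graph.

## 6. Chain classifiers vs. multi-dimensional classifiers

We can now compare greedy prediction with global maximization over the same interactions.

Suppose first that all predictors are shared, as in Example 1. For small $\varepsilon>0$, the score $\sum_k\varepsilon^kc_kq_k$ reproduces the greedy chain. The space of joint scores does not depend on the order of the classes, so it induces the functions of the greedy chains in all $h!$ orders. Nevertheless, by Theorem 8 its count has leading exponent $D\log M$. This is also the leading exponent of the upper bound for a single greedy chain in [16, Lemma 7].

When the classes see different predictors, global maximization changes the order of the exponent.

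**Corollary 13.** *In the setting of Theorem 10, suppose that $\Gamma$ is connected and has bounded degree, that every predictor has a class parent, and that every class has $O(n/h)$ children, with $h=o(n/\log n)$. Then $\log N(\mathcal G)=\Theta(n^2)$. Greedy chains using the same interactions induce only $2^{O(n^2/h)}$ functions, even when all orders are allowed.*

**Proof.** Here $D_0=O(h)$. By (3), each monomial $\varphi_{i,v}c_k$ has $\rho=\log M$, so $n^2\le\Lambda=O(n^2)$. Theorem 10 gives the first claim.

Each greedy step takes the sign of a combination of $O(n/h)$ fixed monomials in $O(n/h)$ variables. By Lemma 2 it has $2^{O(n^2/h^2)}$ possibilities. The order matters only through the orientation it gives to $\Gamma$, and there are $2^{O(h)}$ orientations. □

The gap is widest when $h=n$. On a path, each step of a left-to-right greedy chain is a Boolean function of $x_k$ and $c_{k-1}$. This gives at most $16^n$ functions, against $2^{(5/2+o(1))n^2}$ for Viterbi decoding.

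## 7. Conclusions and future work

We have extended the study of expressive power in [16] to classifiers defined by a global maximum, with upper and lower bounds that agree in their leading terms. In each setting, the number of bits carried by a parameter is governed by the predictors that can enter a comparison involving it. Global maximization compares label vectors that differ on large connected sets, so a local parameter can draw on distant predictors.

Our results do not cover every structure. For V-structures with a predictor as a parent, the two families in Lemma 1 may give different leading terms. Sparse networks with classes that have no predictor children require further ideas. With one predictor per class and bounded average degree, we have found the order of $\log N(G)$ for all connected graphs, but its constant only for trees and the square grid.
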